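\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tf}{\tilde f}
\newcommand{\e}{\varepsilon}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{\bf Fractional imputation without positivity: the minimax exponent for bounded Gaussian location mixtures is one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theory for flexible imputation usually assumes positivity, meaning that every kind of unit has some chance of responding. We determine what can be estimated without it when the data follow a Gaussian mixture with bounded means, an unknown common covariance whose eigenvalues lie in a fixed positive range, and any number of components, finite or infinite. Let the dimension be fixed, and let the items in a mean, proportion or second moment be jointly observed at a rate bounded below. Then fractional imputation from the maximum likelihood fit, constrained to these bounds and selected by BIC, has error at most $n^{-1/4+o(1)}$ under every missing-at-random mechanism, monotone or not. For some mechanisms with response rate arbitrarily close to one, no estimator improves the exponent $1/4$. Under those mechanisms, intervals that are valid over the model cannot improve it even when the data are exactly normal. We also find the exponents between $1/4$ and $1/2$ that arise under weak overlap. If the components may have different covariances, consistency survives but no polynomial rate holds uniformly. The main tool is an extrapolation inequality whose constants depend on neither the dimension nor the number of components.
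\end{abstract}

\section{Introduction}\label{sec:intro}

Imputation is the usual treatment of item nonresponse when one data file must serve many analyses. Multiple imputation (Rubin, 1996) and fractional imputation (Kim, 2011) both draw the missing values from a fitted model. Gaussian mixtures are a natural choice, because they are flexible and are closed under marginalization and conditioning (Di Zio et al., 2007).

Sang and Kim (2018) fit a mixture with a common covariance matrix, select the number of components by the Bayesian information criterion (BIC), and impute fractionally. Their goal is a general-purpose method that remains accurate when no small mixture is correct, and they state a $\sqrt n$-consistency result for densities that finite mixtures approximate well. Their theory asks very little of the response mechanism: missingness at random (Rubin, 1976) and a positive response rate for each item.

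A positive response rate is much weaker than positivity, which requires a positive response probability at every value of the data. Skip patterns, eligibility rules and cut-off designs violate positivity by construction. Small response probabilities already rule out regular estimation in nonparametric models (Khan and Tamer, 2010), and a uniform lower bound is restrictive in high dimensions (D'Amour et al., 2021). Ch\'erief-Abdellatif and N\"af (2026) and Zou et al.\ (2026) recently obtained nonparametric convergence results under nonmonotone missingness at random. Over ordinary smoothness classes, however, even a mean is unidentified without positivity.

This paper asks what mixture imputation achieves when only response rates are controlled and the number of components is unrestricted. We keep the bounds that Sang and Kim place on the means and the covariance, and we impose them on the fit. In fixed dimension the answers are as follows.
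\begin{enumerate}
\item The minimax rate is $n^{-1/4+o(1)}$, and the method attains it. The lower bound holds even if the mechanism and the covariance are known and the response rate is 99\%.
\item If response probabilities decay like $\exp(-|y|^a)$ with $a>2$, the minimax exponent is $a/\{4(a-1)\}$. Logistic, probit and one-sided cut-off mechanisms give error $n^{-1/2+o(1)}$. The method uses no information about the mechanism.
\item For every mechanism, the method is as accurate as the minimax estimator designed for that mechanism and estimand. This holds up to a factor of two, a polylogarithmic loss of sample size and a nearly parametric additive term.
\item There are simultaneous confidence intervals whose lengths have the exponents in 1 and 2. Under the least favorable mechanisms these exponents cannot be improved even at a single normal distribution.
\item The common covariance is essential. With unequal covariances, the minimax rate under the response-rate condition becomes $\exp\{-\Theta(\log n/\log\log n)\}$.
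\end{enumerate}
We also prove consistency in growing dimension $p$ when $p^2\log n=o(n)$, provided that one response pattern containing the relevant items has probability bounded below.

It is known that analytic structure can replace overlap. Daskalakis et al.\ (2018, 2021) use the polynomial anticoncentration inequality of Carbery and Wright (2001) to extrapolate truncated Gaussians and densities with smooth logarithms. Cai et al.\ (2025) use extrapolation to identify treatment effects, and Eckles et al.\ (2020) exploit known measurement noise in regression discontinuity designs. Batenkov et al.\ (2019) study the extrapolation of a univariate entire function seen through a window $\exp(-|y|^a)$, which is the closest deterministic analogue of our problem. For complete data and known covariance, Jung and Gao (2026) compare distances between bounded Gaussian mixtures. Their extremal example, like ours, perturbs a normal density by a monomial of high degree. To our knowledge, the rates above are new. The main difficulties are that the response region is an arbitrary unknown set and that two fitted covariances may differ, so that the usual growth bounds for entire functions give no polynomial rate.

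Section~\ref{sec:setup} gives the setup and Section~\ref{sec:method} the estimator. Section~\ref{sec:theory} states the main results. Section~\ref{sec:ext} treats growing dimension and unequal covariances, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Basic Setup}\label{sec:setup}

Let $Y=(y_1,\ldots,y_p)$ have density $f$, and let $R\subseteq\{1,\ldots,p\}$ be the set of observed items. For a pattern $r$, write $y_r$ for the corresponding subvector and $f_r$ for its density, with $f_\emptyset=1$. The mechanism is missing at random if
\begin{equation}\label{mar}
\pr(R=r\mid Y=y)=\pi_r(y_r)\quad\text{for all } r \text{ and } y .
\end{equation}
We observe $n$ independent copies $O_i$ of $O=(R,Y_R)$, whose density is $\pi_r(y_r)f_r(y_r)$. The functions $\pi_r$ are unknown and merely measurable, and they may vanish on large sets.

Fix $B>0$ and $\Lambda>1$, and let $\phi_{\mu,\Sigma}$ be the $N(\mu,\Sigma)$ density. The model $\F$ consists of all densities
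\begin{equation}\label{model}
f=\int\phi_{\mu,\Sigma}\,dQ(\mu),\qquad Q\{|\mu|\le B\}=1,\qquad \Lambda^{-1}I\preceq\Sigma\preceq\Lambda I ,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $Q$ is a probability measure. The larger model $\F^+$ mixes over both $\mu$ and $\Sigma$ within the same bounds. A subscript $G$ restricts either model to at most $G$ components. Marginalization preserves both models, with the same $B$ and $\Lambda$.

For a nonempty set $S$ of items, let $\mathcal U(S)$ be the set of measurable functions $U$ of $y_S$ such that $|U(y)|\le1+y_j^2+y_l^2$ for some $j,l\in S$. The estimand is $\theta(f)=\int Uf$. This covers means, second moments and the probability of any event determined by $y_S$. The true density is $f_0$, and $\theta_0=\theta(f_0)$.

The Hellinger distances for the complete and the observed data are defined by
\[
H^2(f,\tf)=\int(f^{1/2}-\tf^{1/2})^2,\qquad
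h^2(f,\tf)=\sum_r\int\pi_r\,(f_r^{1/2}-\tf_r^{1/2})^2 .
\]
Always $h\le H$. Under strict positivity, a reverse inequality holds up to a constant. Our task is to find what replaces it.

Throughout,
\[
\psi(x)=\frac{\log x}{\log\log x},\qquad \rho(a)=\frac{a}{4(a-1)}\ \ (2<a<\infty),\qquad\rho(\infty)=\frac14 .
\]
Note that $e^{C\psi(n)}=n^{o(1)}$. The positive constants $c$ and $C$ may change from line to line.

\section{Proposed method}\label{sec:method}

The point estimator is that of Sang and Kim (2018), with the likelihood maximized subject to the bounds in (\ref{model}). Let $\ell_n(f)=\sum_i\log f_{R_i}(Y_{i,R_i})$.

\begin{itemize}
\item[]\textit{Step 1.} Let $(\hat G,\hat f)$ be a global minimizer of
\begin{equation}\label{bic}
-2\ell_n(f)+G(p+1)\log n\qquad\text{over } G\ge1,\ f\in\F_G .
\end{equation}
\item[]\textit{Step 2.} For each unit $i$ and component $g$, compute the fitted posterior probability $\hat p_{ig}$. Draw $M_{ig}\ge1$ completions $Y_i^{*(gj)}$ from the conditional normal law of component $g$, independently across units.
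\item[]\textit{Step 3.} Estimate $\theta_0$ by
\[
\hat\theta=\frac1n\sum_{i=1}^n\sum_{g=1}^{\hat G}\sum_{j=1}^{M_{ig}}\frac{\hat p_{ig}}{M_{ig}}\,U(Y_i^{*(gj)}).
\]
\end{itemize}
The imputed file depends on neither $U$ nor $\pi$, and the imputation sizes need not grow. The proofs apply equally to a single random draw from the fitted conditional law of each unit.

\begin{remark}\rm
For interval estimation we propose the range of the estimand over all mixtures that fit nearly as well as $\hat f$:
\[
\mathcal C_n=\{f\in\F:\ell_n(f)\ge\ell_n(\hat f)-(\log n)^{p+2}\},\qquad
I_n(U)=\Big[\inf_{f\in\mathcal C_n}\theta(f),\ \sup_{f\in\mathcal C_n}\theta(f)\Big].
\]
This resembles the localization intervals of Ignatiadis and Wager (2022). The set $\mathcal C_n$ contains mixtures with more than $\hat G$ components. Theorem~\ref{thm:lower}(c) shows why such mixtures cannot be ignored.
\end{remark}

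\section{Asymptotic theory}\label{sec:theory}

We use the following assumptions.
\begin{itemize}
\item[](\textit{A1}) The density $f_0$ is a finite or infinite Gaussian mixture whose means satisfy $|\mu|\le B$.
\item[](\textit{A2}) Its components share a covariance matrix with $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$.
\item[](\textit{A3}) The items in $S$ have joint response rate $\pr(R\supseteq S)\ge\kappa$, where $\kappa\in(0,1)$.
\item[](\textit{A4}) The mechanism satisfies (\ref{mar}).
\end{itemize}
For a single item, these are uniform versions of the first four assumptions of Sang and Kim (2018), with the number of components left free. Intermediate amounts of overlap are described by an index $a\in(2,\infty)$.
\begin{itemize}
\item[](\textit{A5}) There is a pattern $r\supseteq S$ such that, for every $L\ge1/\kappa$, the set
$\{y_r:|y_r|\le L,\ \pi_r(y_r)\ge\exp(-L^a/\kappa)\}$ has Lebesgue measure at least $\kappa L^{|r|}$.
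\end{itemize}

The first result says that the observed data determine the complete-data law with the loss of at most a square root.

\begin{theorem}\label{thm:extra}
Let $f,\tf\in\F$, let (A4) hold, and suppose that $h(f,\tf)\le\e\le\e_0$.
\begin{itemize}
\item[(a)] If $r$ is a pattern with $\int\pi_rf_r\ge\kappa$, then
\[
H(f_r,\tf_r)\le\e^{1/2}\,e^{C\psi(1/\e)} .
\]
The constants $C$ and $\e_0>0$ depend only on $(B,\Lambda,\kappa)$, and not on the dimension.
\item[(b)] If $r$ is as in (A5), then $H(f_r,\tf_r)\le\e^{2\rho(a)}e^{C\psi(1/\e)}$, where $C$ and $\e_0$ depend also on $(p,a)$.
\end{itemize}
\end{theorem}

In the rest of this section $p$ is fixed. In the upper bounds, the constants and the threshold $n_0$ depend only on $(B,\Lambda,\kappa,p,a)$. These bounds are therefore uniform in $f_0$, $\pi$ and $U$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4). For $n\ge n_0$ and each $U\in\mathcal U(S)$, with probability at least $1-C/\log n$,
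\[
|\hat\theta-\theta_0|\le n^{-1/4}e^{C\psi(n)} .
\]
If (A5) holds in place of (A3), the exponent $1/4$ is replaced by $\rho(a)$.
\end{theorem}

Suppose that $\pi_r(y_r)\ge c\exp(-C|y_r|^2)$ on some open cone, with any vertex, for a pattern $r\supseteq S$. Then (A5) holds for every $a>2$, and the error is at most $n^{-1/2+o(1)}$. This includes logistic and probit response with a linear index, and a deterministic one-sided cut-off.

For the lower bounds let $p\ge2$, and fix $w\ge1$ and $a\in(2,\infty]$. Under the mechanism $\pi^{(a)}$, all items other than $y_2$ are always observed, and $y_2$ is observed with probability
\[
\omega(y_1)=\exp(-|y_1/w|^a)\quad(a<\infty),\qquad\omega(y_1)=1\{|y_1|\le w\}\quad(a=\infty).
\]
For finite $a$ this mechanism satisfies (A5) with some $\kappa$. It satisfies (A3) throughout $\F^+$, with any prescribed $\kappa<1$, once $w$ is large.

\begin{theorem}\label{thm:lower}
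Let the mechanism be $\pi^{(a)}$, known to the statistician, and let $\theta(f)=E_f(y_2)$. There is $C=C(B,\Lambda,a,w)$ such that the following hold with $\delta_n=n^{-\rho(a)}e^{-C\psi(n)}$.
\begin{itemize}
\item[(a)] There are $f_{n,+},f_{n,-}\in\F$, with $\Sigma=I$ and $O\{\psi(n)\}$ components, such that every estimator $T_n$ satisfies
\[
\max_{f\in\{f_{n,+},f_{n,-}\}}\pr_f\{|T_n-\theta(f)|>\delta_n\}\ge1/2-o(1).
\]
\item[(b)] For every sequence of estimators there is a fixed $f\in\F$, with $\Sigma=I$, such that $\pr_f\{|T_n-\theta(f)|>\delta_n\}>1/3$ for infinitely many $n$. The mixing distributions with this property form a dense $G_\delta$ set in total variation.
\item[(c)] There are finite mixtures $f_n\in\F$, with $\theta(f_n)\ge\delta_n$ for large $n$, such that the total variation distance between the laws of the observed sample under $f_n$ and under $N(0,I)$ tends to zero.
\end{itemize}
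\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) identify the minimax exponents. Informally, the value $1/4$ arises as follows. Mixtures with bounded means can perturb a normal density by the relative amount $(y_1/k)^ky_2$, up to factors $e^{O(k)}$. On a bounded response window this has size $k^{-k}$, but it moves the mean of $y_2$ by about $k^{-k/2}$. It is undetectable when $k^{-k}$ is about $n^{-1/2}$.

Part (b) shows that the obstruction is also pointwise. Every member of $\F$ is within Hellinger distance $C/n$ of a mixture with $O\{(\log n)^p\}$ components, by Lemma~\ref{lem:approx}. Hence a $\sqrt n$ conclusion such as Theorem 4.3 of Sang and Kim (2018) cannot follow from good approximability, missingness at random and response rates alone.

Part (c) concerns inference. An interval with coverage at least $1-\alpha$ throughout $\F$ must contain both $0$ and $\theta(f_n)$ with probability at least $1-2\alpha-o(1)$ under $N(0,I)$. Its length is then at least $\delta_n$. Conversely, any interval whose endpoints are $O_p(n^{-1/2})$ under $N(0,I)$ has coverage tending to zero along $f_n$. This applies to a jackknife interval whenever it behaves regularly at the normal distribution. The intervals of Section~\ref{sec:method} attain the best exponent.

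\begin{theorem}\label{thm:ci}
Assume (A1), (A2) and (A4), and let $n\ge n_0$. With probability at least $1-C/n$, we have $\theta_0\in I_n(U)$ simultaneously for all $S$ and all $U\in\mathcal U(S)$. On the same event, $I_n(U)$ has length at most $n^{-1/4}e^{C\psi(n)}$ if $S$ satisfies (A3), and at most $n^{-\rho(a)}e^{C\psi(n)}$ if $S$ satisfies (A5).
\end{theorem}

The method is also nearly optimal mechanism by mechanism. Let $\mathcal R_m(\pi,U)$ be the infimum of those $t$ for which some estimator $T_m$, based on $m$ units and allowed to depend on $\pi$ and $U$, has $\sup_{f\in\F}\pr_f\{|T_m-\theta(f)|>t\}\le1/4$. The next result uses the modulus-of-continuity argument of Donoho and Liu (1991).

\begin{theorem}\label{thm:oracle}
Assume (A1), (A2) and (A4). Let $n\ge n_0$, $U\in\mathcal U(S)$ and $m=\lfloor cn/(\log n)^{p+1}\rfloor$. With probability at least $1-C/\log n$,
\[
|\hat\theta-\theta_0|\le2\,\mathcal R_m(\pi,U)+C\{(\log n)^{p+1}/n\}^{1/2}.
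\]
\end{theorem}

\section{Extension}\label{sec:ext}

Since Theorem~\ref{thm:extra}(a) is dimension-free, the number of items can grow with $n$. In this case we restrict (\ref{bic}) to $G\le\bar G=\lceil\{n/(p\log n)\}^{1/2}\rceil$.

\begin{theorem}\label{thm:hd}
Assume (A1), (A2) and (A4), and suppose that $\pr(R=r)\ge\kappa$ for some pattern $r\supseteq S$. For $n\ge2$ put
\[
\e_n^2=\Big(\frac{p\log n}{n}\Big)^{1/2}+\frac{p^2\log n}{n}.
\]
There are $C$ and $\e_0>0$, depending only on $(B,\Lambda,\kappa)$, such that if $\e_n\le\e_0$, then for each $U\in\mathcal U(S)$, with probability at least $1-C/\log n$,
\[
|\hat\theta-\theta_0|+H(\hat f_r,f_{0,r})\le\e_n^{1/2}e^{C\psi(1/\e_n)} .
\]
\end{theorem}

If only a bounded number of items are subject to nonresponse, the pattern condition follows from (A3) with a smaller $\kappa$. Response may then depend arbitrarily, even deterministically, on all the other items.

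We next return to fixed $p$ and let the covariances differ between components. In (\ref{bic}), replace $\F_G$ by $\F_G^+$ and $p+1$ by $(p+1)(p+2)/2$.

\begin{theorem}\label{thm:het}
Let $f_0\in\F^+$ and assume (A3) and (A4). For $n\ge n_0$ and each $U\in\mathcal U(S)$, we have $|\hat\theta-\theta_0|\le e^{-c\psi(n)}$ with probability at least $1-C/\log n$. The constants depend only on $(B,\Lambda,\kappa,p)$.

Conversely, let $p\ge2$, let the mechanism be $\pi^{(\infty)}$, and let $\theta(f)=E_f(y_2)$. For some $C=C(B,\Lambda,w)$, every estimator satisfies
\[
\sup_{f\in\F^+}\pr_f\{|T_n-\theta(f)|>e^{-C\psi(n)}\}\ge1/2-o(1).
\]
\end{theorem}

Under strict positivity, Lemma~\ref{lem:fit} gives nearly parametric rates in both $\F$ and $\F^+$, and the common covariance looks like a matter of parsimony. Under a response-rate condition alone, it decides whether there is a polynomial rate.

\section{Discussion}\label{sec:disc}

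For bounded Gaussian location mixtures, response rates are enough for imputation at a polynomial rate, and the constrained BIC fit attains the optimal exponent. What is lost without positivity is $\sqrt n$ inference over the model. An excellent fit by a small mixture does not restore it.

The results have several limits. The upper bounds need the mixture model to hold in the region where nobody responds, and the data cannot check this. They concern the global constrained maximizer, so they do not show that a given run of the EM algorithm succeeds. Our upper and lower bounds differ by factors $e^{O\{\psi(n)\}}$, and the threshold defining $\mathcal C_n$ is chosen for the asymptotic argument and is not calibrated for practice. Finally, we do not claim that the rate in Theorem~\ref{thm:hd} is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:extra}}

In this appendix we drop the subscript $r$ and work in dimension $d=|r|$. Put $\Delta=|f-\tf|/\max(f,\tf)$. Then $0\le\Delta\le1$ and
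\begin{equation}\label{delta}
\Delta^2f/4\le(f^{1/2}-\tf^{1/2})^2\le\Delta^2(f+\tf).
\end{equation}

We use two classical inequalities for a polynomial $P(z)=\sum_jP_jz^j$ of degree at most $K$ (Borwein and Erd\'elyi, 1995, Chapter 5). If $T\subseteq[-L,L]$ has measure at least $\beta L$, Remez's inequality gives $\sup_{[-L,L]}|P|\le(8/\beta)^K\sup_T|P|$. Bernstein's inequality gives $|P(z)|\le3^K\sup_{[-L,L]}|P|$ for complex $|z|=L$. By Cauchy's estimate,
\begin{equation}\label{remez}
|P_j|\le(24/\beta)^KL^{-j}\sup_T|P| .
\end{equation}

The first lemma extrapolates along a line. Its key step is that nonnegativity of the mixing measures forces the two precision matrices to agree to order $1/k$ along the line.

\begin{lemma}\label{lem:line}
Let $f,\tf\in\F$, $x\in\mathbb R^d$ and $|u|\le\Lambda$. Let $a\in(2,\infty]$, let $k\ge2$ be even, and put $L=k^{1/a}$. Suppose that $\Delta(x+su)\le(L/k)^k$ for all $s$ in a set $T\subseteq[-L,L]$ of measure at least $\beta L$. Then
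\[
\Delta(x+su)\le\{C\max(|s|,L)/k\}^k\qquad\text{for all }s\in\mathbb R,
\]
where $C$ depends only on $(B,\Lambda,a,\beta)$.
\end{lemma}

\begin{proof}
\textit{Step 1: the likelihood ratio on the line.} Put $\eta=(L/k)^k$, so that $k^{-k}\le\eta\le1/2$. We have
\[
f(x+su)=f(x)\exp(-su^\T\Sigma^{-1}x-s^2u^\T\Sigma^{-1}u/2)\,M(s),\qquad M(s)=Ee^{s\xi},
\]
where $\xi=u^\T\Sigma^{-1}\mu$ and $\mu$ has its posterior law given $x$. Thus $|\xi|\le b:=B\Lambda^2$. Defining $\tilde\xi$ and $\tilde M$ likewise, we obtain
\[
(\tf/f)(x+su)=\exp(c_0+c_1s+c_2s^2/2)\,\tilde M(s)/M(s),\qquad|c_2|\le\Lambda^3 .
\]
Since $\Delta$ is symmetric in $f$ and $\tf$, we may assume that $c_2\ge0$.

On $T$ the ratio lies in $[1/2,2]$. Also $|\log M(s)|\le b|s|$, and likewise for $\tilde M$. Hence $|c_0+c_1s|\le\log2+2bL+c_2L^2/2$ on $T$. The set $T$ contains two points at least $\beta L/2$ apart, so
\begin{equation}\label{coef}
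|c_1|\le C(1+c_2L),\qquad|c_0|\le C(L+c_2L^2).
\end{equation}
Consider the entire function
\[
F(z)=e^{c_0+c_1z+c_2z^2/2}\tilde M(z)-M(z)=\sum_jF_jz^j .
\]
For real $s$ it equals $M(s)\{(\tf/f)(x+su)-1\}$. Therefore $|F|\le2e^{bL}\eta\le C^k\eta$ on $T$.

\textit{Step 2: the low coefficients are small.} Since $L\le k^{1/2}$, (\ref{coef}) gives $|F|\le C^k$ on $|z|=k^{1/2}$. Thus $|F_j|\le C^kk^{-j/2}$ for all $j$. Let $K=\lceil k/(1/2-1/a)\rceil$, so that $2k\le K\le Ck$. On $[-L,L]$, the terms of degree above $K$ contribute at most
\[
C^k\sum_{j>K}k^{-j(1/2-1/a)}\le C^kk^{-k}\le C^k\eta .
\]
Applying (\ref{remez}) to the Taylor polynomial of degree $K$ gives
\begin{equation}\label{low}
|F_j|\le C^k\eta L^{-j}\qquad(j\le K).
\end{equation}

\textit{Step 3: the quadratic coefficient is small.} By (\ref{low}), $k!\,|F_k|\le C^kk!\,k^{-k}\le C^k$. Let $N$ be standard normal and independent of $\tilde\xi$. Then
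\[
k!\,F_k=e^{c_0}E(c_1+\tilde\xi+c_2^{1/2}N)^k-E\xi^k\ge e^{c_0}c_2^{k/2}(k-1)!!-b^k .
\]
The inequality holds because $k$ is even, so every nonzero term in the binomial expansion in $N$ is positive. Now $(k-1)!!\ge(k/e)^{k/2}$, and $e^{-c_0}\le C^k$ by (\ref{coef}). It follows that $c_2\le C/k$.

\textit{Step 4: extrapolation.} With this bound, (\ref{coef}) becomes $|c_1|\le C$ and $|c_0|\le CL$. Hence $|F|\le C^k$ on the larger circle $|z|=k$, and $|F_j|\le C^kk^{-j}$ for all $j$. Put $D=\max(|s|,L)$. If $D\le k/2$, then
\[
|F(s)|\le C^k\eta\sum_{j\le k}(D/L)^j+C^k\sum_{j>k}(D/k)^j\le(CD/k)^k ,
\]
and $\Delta(x+su)\le|F(s)|/M(s)\le e^{bk}|F(s)|$. If $D>k/2$, the claim follows from $\Delta\le1$.
\end{proof}

The next lemma finds suitable lines at no cost in dimension. Dimension-free reductions to lines go back to the localization method; see Carbery and Wright (2001) and Nazarov et al.\ (2003). We instead rescale F\"ollmer's drift. Perturbations of this drift were used for a different anticoncentration problem by Eldan and Lee (2018).

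Let $\gamma=N(0,I_d)$. We need two facts (F\"ollmer, 1985; Lehec, 2013).
\begin{itemize}
\item[(F1)] If $W$ is a standard Brownian motion on a filtered probability space and $v$ is progressively measurable, then the law $\nu$ of $W_1+\int_0^1v_\tau d\tau$ satisfies $\mathrm{KL}(\nu\|\gamma)\le\frac12E\int_0^1|v_\tau|^2d\tau$.
\item[(F2)] Every $\nu$ with $\mathrm{KL}(\nu\|\gamma)<\infty$ has such a representation with equality, on some filtered probability space.
\end{itemize}

\begin{lemma}\label{lem:segment}
Let $A,D\subseteq\mathbb R^d$ be Borel sets with $\gamma(A)\ge\beta>0$ and $\gamma(D)\ge e^{-t^2}$, where $t\ge1$. There are $x$ and $u$ with $|u|\le1$ such that $x+(4t/\beta)u\in D$ and the set $\{s\in[0,1]:x+su\in A\}$ has measure at least $\beta/2$.
\end{lemma}

\begin{proof}
Apply (F2) to $\nu=\gamma(\cdot\mid D)$, for which $\mathrm{KL}(\nu\|\gamma)\le t^2$. Put $x=W_1$ and $u=\{\beta/(4t)\}\int_0^1v_\tau d\tau$. Then $x+(4t/\beta)u\in D$ almost surely, and $\pr(|u|>1)\le E|u|^2\le\beta^2/8$.

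For $s\in[0,1]$, apply (F1) to the drift $s\beta v/(4t)$. The law of $x+su$ has divergence at most $\beta^2/16$ from $\gamma$. By Pinsker's inequality, $\pr(x+su\in A)\ge3\beta/4$. Hence
\[
E\Big[1\{|u|\le1\}\int_0^11\{x+su\in A\}\,ds\Big]\ge3\beta/4-\beta^2/8>\beta/2 .
\]
So $(x,u)$ has all the required properties with positive probability.
\end{proof}

In fixed dimension, the ray argument of Brudnyi and Ganzburg (1973) is enough.

\begin{lemma}\label{lem:ray}
Let $A\subseteq\{|y|\le L\}$ be a Borel set of measure at least $\beta L^d$. Every $y\in\mathbb R^d$ can be written as $x+s_0u$, with $|u|=1$ and $|s_0|\le|y|$, in such a way that $\{s:x+su\in A\}$ lies in $[-L,L]$ and has measure at least $c(d)\beta L$.
\end{lemma}

\begin{proof}
Use polar coordinates centered at $y$. On $A$ the radius is at most $|y|+L$. The directions that meet the ball have surface measure at most $C(d)\{L/(|y|+L)\}^{d-1}$. Hence some line through $y$ meets $A$ in a set of length at least $c(d)\beta L$. Take $x$ to be the point of this line nearest the origin, so that $|x+su|^2=|x|^2+s^2$.
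\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}(a)]
Put $\eta=(8/\kappa)^{1/2}\e$ and $A=\{\Delta\le\eta\}$, with $\e_0$ small enough that $\eta\le1/4$. By (\ref{delta}), $\int\pi_rf\Delta^2\le4\e^2$. Markov's inequality gives $\int_{A^c}\pi_rf\le\kappa/2$, so
\begin{equation}\label{good}
\int_Af\ge\kappa/2,\qquad\int_A\tf\ge\kappa/4 .
\end{equation}
For $|\mu|,|\mu'|\le B$, the Cauchy--Schwarz inequality gives $(\int_A\phi_{\mu',\Sigma})^2\le e^{4B^2\Lambda}\int_A\phi_{\mu,\Sigma}$. Therefore every component of $f$ and of $\tf$ gives $A$ probability at least $\beta=(\kappa/4)^2e^{-4B^2\Lambda}$.

Let $k$ be the largest even integer with $\eta\le k^{-k}$. Let $Y$ follow any one component $N(\mu,\Sigma)$ of either mixture. We claim that, for a suitable $C_1$,
\begin{equation}\label{tail}
\pr\{\Delta(Y)>(C_1t/k)^k\}\le e^{-t^2}\qquad(t\ge1).
\end{equation}
Suppose not, and apply Lemma~\ref{lem:segment} in the coordinates $\Sigma^{-1/2}(y-\mu)$. In the original coordinates this gives a line $x+su$, with $|u|\le\Lambda^{1/2}$, that lies in $A$ for a set of $s\in[0,1]$ of measure at least $\beta/2$, and on which $\Delta>(C_1t/k)^k$ at $s=4t/\beta$. This contradicts Lemma~\ref{lem:line} with $a=\infty$ once $C_1$ is large.

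Integrating (\ref{tail}) gives $E\Delta(Y)^2\le(C_1/k)^{2k}(1+k!)\le(C/k)^k$. Average over the components of both mixtures and use (\ref{delta}) to obtain $H(f,\tf)\le C^kk^{-k/2}$. By maximality, $\eta>(k+2)^{-(k+2)}\ge C^{-k}k^{-k}$. Also $\eta\le k^{-k}$ implies $k\le C\psi(1/\e)$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}(b)]
Let $k$ be a large even integer and $L=k^{1/a}$. On the set in (A5) we have $\pi_r\ge e^{-k/\kappa}$ and $f\ge e^{-CL^2}$, so $\pi_rf\ge C^{-k}$. By (\ref{delta}) and Markov's inequality, $\Delta\le C_0^k\e$ on a subset of measure at least $\kappa L^d/2$, for a constant $C_0\ge1$.

Choose $k$ as the largest even integer with $C_0^k\e\le k^{-k(1-1/a)}=(L/k)^k$. It is large when $\e_0$ is small. Lemmas~\ref{lem:ray} and~\ref{lem:line} give $\Delta(y)\le\{C\max(|y|,L)/k\}^k$ for every $y$. Since $\int|y|^{2k}(f+\tf)\le(Ck)^k$ and $L^2\le k$, (\ref{delta}) gives $H(f,\tf)\le C^kk^{-k/2}$. By maximality, $k^{-k(1-1/a)}\le C^k\e$, and again $k\le C\psi(1/\e)$. Finally, $1/\{2(1-1/a)\}=2\rho(a)$.
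\end{proof}

With unequal covariances, Step 3 of Lemma~\ref{lem:line} is unavailable and only a weaker bound remains.

\begin{lemma}\label{lem:het}
Let $f,\tf\in\F^+$, $\int\pi_rf_r\ge\kappa$ and $h(f,\tf)\le\e\le\e_0$. Then $H(f_r,\tf_r)\le e^{-c\psi(1/\e)}$, where $c$ and $\e_0$ depend only on $(B,\Lambda,\kappa,p)$.
\end{lemma}

\begin{proof}
Take $\eta$, $A$ and $k$ as in the proof of part (a). Then (\ref{good}) holds and $k\ge c\psi(1/\e)$. The densities in $\F^+$ are uniformly bounded and uniformly tight. Hence $|f-\tf|\le Ck^{-k}$ on a set of Lebesgue measure at least $c$ inside a ball of constant radius $L\ge1$.

Given $y$, take the line from Lemma~\ref{lem:ray} and put $F(z)=(f-\tf)(x+zu)$. This function is entire, with $|F(z)|\le Ce^{\Lambda|z|^2/2}$, so $|F_j|\le C^kk^{-j/2}$ for all $j$. The terms of degree above $2k$ contribute at most $C^kk^{-k}$ on $[-L,L]$. By (\ref{remez}), $|F_j|\le C^kk^{-k}$ for $j\le2k$.

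Summing the two ranges gives $|F(s)|\le(CD^2/k)^k$ whenever $|s|\le D$ and $1\le D\le k^{1/2}/2$. Taking $D$ to be a small multiple of $k^{1/2}$, we get $|f-\tf|\le e^{-k}$ on $\{|y|\le D\}$. Both densities put mass at most $Ce^{-ck}$ outside this ball. Thus $H^2(f,\tf)\le\int|f-\tf|\le Ce^{-ck}$.
\end{proof}

\section{Likelihood bounds}

This appendix adapts standard arguments: moment matching (Ghosal and van der Vaart, 2001), approximation by few components (Li and Barron, 2000), and likelihood ratio bounds over a net (Barron and Cover, 1991). No condition on response rates is used.

\begin{lemma}\label{lem:approx}
(a) Fix $p$. Let $D_n=C(\log n)^{1/2}$ be such that every $f\in\F^+$ has mass at most $n^{-2}$ outside $\{|y|\le D_n\}$. There is $G_n\le C(\log n)^p$ with the following property. For each $f$ in $\F$, or in $\F^+$, some $f^\circ$ in the same model has at most $G_n$ components and satisfies
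\[
\max_r\sup_{|y_r|\le D_n}|\log f_r-\log f_r^\circ|\le1/n,\qquad H(f,f^\circ)\le C/n .
\]
(b) For all $p$, $G$ and $f\in\F$, some $f^\circ\in\F_G$ satisfies $\int(f-f^\circ)^2/f^\circ\le C(B,\Lambda)/G$.
\end{lemma}

\begin{proof}
(a) On $|y_r|\le D_n$, the exponent of each marginal normal density is at most $C\log n$ in absolute value, and $f_r\ge n^{-C}$. Replace the exponential by its Taylor polynomial of degree $J=\lceil C'\log n\rceil$. The error is at most $(eC\log n/J)^J$, which is below any prescribed power of $1/n$ when $C'$ is large.

The resulting polynomials in $y_r$ have at most $2^p(2J+1)^p$ coefficients in all, each continuous in $(\mu,\Sigma)$. By Carath\'eodory's theorem, their averages are matched by a probability measure on at most $2^p(2J+1)^p+1$ points of the support of the mixing measure. This proves the first bound. The second follows from the first and the choice of $D_n$.

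(b) Draw $\mu_1,\ldots,\mu_G$ independently from $Q$, and let $f^\circ=G^{-1}\sum_g\phi_{\mu_g,\Sigma}$. Put $\phi=\phi_{0,\Sigma}$ and take norms in $L^q(\phi)$. We have $\int(\phi_{\mu,\Sigma}/\phi)^q\phi=\exp\{q(q-1)\mu^\T\Sigma^{-1}\mu/2\}$.

Taking $q=4$, the fourth-moment bound for an average gives $E\|(f-f^\circ)/\phi\|_4^4\le C/G^2$. Taking $q=-2$, Jensen's inequality gives $\|\phi/f^\circ\|_2\le C$. For some realization, therefore,
\[
\int(f-f^\circ)^2/f^\circ\le\|(f-f^\circ)/\phi\|_4^2\,\|\phi/f^\circ\|_2\le C/G.\qedhere
\]
\end{proof}

Write $K_fU(O)$ for the conditional expectation of $U(Y)$ under $f$ given the observed items. By (\ref{mar}) it equals $E_f\{U(Y)\mid O\}$. Put $\bar\theta(f)=n^{-1}\sum_iK_fU(O_i)$.

\begin{lemma}\label{lem:dev}
Let $f_0\in\F^+$, assume (A4), and let $p,G\le n$. Let $(\mathcal G,V)$ be either $(\F_G,Gp+p^2)$ or $(\F_G^+,Gp^2)$. Fix $U\in\mathcal U(S)$ and $\lambda\in(0,c]$. For $n\ge n_0$, with probability at least $1-4/n$, every $f\in\mathcal G$ satisfies
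\begin{align}
nh^2(f,f_0)/2&\le\ell_n(f_0)-\ell_n(f)+CV\log n,\label{dev1}\\
n\lambda|\bar\theta(f)-\theta(f)|&\le\ell_n(f_0)-\ell_n(f)+CV\log n+Cn\lambda^2 .\label{dev2}
\end{align}
The constants depend only on $(B,\Lambda)$.
\end{lemma}

\begin{proof}
We first build a net. Move the means and covariances of $f$ to $n^{-7}$-nets of their parameter sets, in Euclidean and operator norm respectively. Replace each log-weight by its maximum with $-n^3$, round it to a grid of mesh $n^{-7}$, and renormalize the weights. The result $f^\flat$ ranges over a fixed subset of $\mathcal G$ of size $N\le\exp(CV\log n)$.

On $|y|\le n$, each log component density is bounded by $Cn^2$ in absolute value and is $Cn^2$-Lipschitz in $(\mu,\Sigma)$. Hence $|\log f-\log f^\flat|\le n^{-4}$ there. If $|y_r|\le n^{3/4}$, then $f_r(y_r)\ge\exp(-Cn^{3/2})$, while the region $|y|>n$ contributes at most $\exp(-cn^2)$ to the integral of $(1+2|y|^2)f(y)$ over the missing items. The same holds for $f^\flat$. On the event $\max_i|Y_i|\le n^{3/4}$, which has probability at least $1-1/n$, it follows that
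\begin{equation}\label{net}
|\ell_n(f)-\ell_n(f^\flat)|\le1,\qquad
|\bar\theta(f)-\bar\theta(f^\flat)|+|\theta(f)-\theta(f^\flat)|+H(f,f^\flat)\le1/n .
\end{equation}

Now fix $f$ in the net. The factors $\pi_r$ cancel in the observed-data likelihood ratio, so
\[
E_0\exp[\{\ell_n(f)-\ell_n(f_0)\}/2]=\{1-h^2(f,f_0)/2\}^n\le\exp\{-nh^2(f,f_0)/2\}.
\]
By a change of measure and the conditional Jensen inequality,
\[
E_0\exp[\ell_n(f)-\ell_n(f_0)\pm n\lambda\{\bar\theta(f)-\theta(f)\}]
\le\big[E_fe^{\pm\lambda\{U-\theta(f)\}}\big]^n\le e^{Cn\lambda^2}.
\]
The last step holds because $U$ is subexponential, uniformly over $\F^+$. Apply Markov's inequality at level $1/(nN)$ to these three variables, take a union bound over the net, and use (\ref{net}).
\end{proof}

\begin{lemma}\label{lem:fit}
Assume (A4), and let $f_0$ belong to the fitted model. For fixed $p$ and either model, put $\e_n^2=(\log n)^{p+1}/n$. For the fit restricted to $\F_{\bar G}$, take $\e_n$ from Theorem~\ref{thm:hd}; the constants then do not depend on $p$. If $n\ge n_0$ and $\e_n\le c$, then with probability at least $1-C/n$,
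\[
|\ell_n(\hat f)-\ell_n(f_0)|\le Cn\e_n^2,\qquad h(\hat f,f_0)\le C\e_n .
\]
Moreover, for each $U\in\mathcal U(S)$, we have $|\hat\theta-\theta(\hat f)|\le C\e_n$ with probability at least $1-C/\log n$.
\end{lemma}

\begin{proof}
Let $p$ be fixed, and work on the event $\max_i|Y_i|\le D_n$, which has probability at least $1-1/n$. The approximation in Lemma~\ref{lem:approx}(a) changes $\ell_n$ by at most one. If $\hat G>G_n$, replacing $\hat f$ by $\hat f^\circ$ would therefore reduce the criterion. So $\hat G\le G_n$. Comparison with $f_0^\circ$ gives
\begin{equation}\label{fit}
\ell_n(f_0)-\ell_n(\hat f)\le Cn\e_n^2 .
\end{equation}

For the restricted fit, take $f_0^\circ\in\F_{\bar G}$ from Lemma~\ref{lem:approx}(b). Passing to the observed data does not increase the $\chi^2$ divergence, so $E_0\exp\{\ell_n(f_0)-\ell_n(f_0^\circ)\}\le\exp(Cn/\bar G)$. With probability at least $1-1/n$, therefore,
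\[
\ell_n(f_0)-\ell_n(\hat f)\le Cn/\bar G+\log n+\bar G(p+1)\log n ,
\]
which again gives (\ref{fit}).

Apply Lemma~\ref{lem:dev} with $\lambda=\e_n$ and with $G=G_n$ or $G=\bar G$. In both cases $V\log n\le Cn\e_n^2$. Together with (\ref{fit}), this gives the first two bounds and $|\bar\theta(\hat f)-\theta(\hat f)|\le C\e_n$.

It remains to bound the imputation noise. Given the sample, $\hat\theta$ has mean $\bar\theta(\hat f)$. The weights of each unit are nonnegative and sum to one, so its conditional variance is at most $n^{-2}\sum_iK_{\hat f}(U^2)(O_i)$. Each conditional normal law has a mean of norm at most $C(1+|Y_i|)$ and covariance at most $\Lambda I$. Thus $K_{\hat f}(U^2)(O_i)\le C(1+|Y_i|^4)$, and
\[
E\{\hat\theta-\bar\theta(\hat f)\}^2\le Cp^2/n\le C\e_n^2/\log n .
\]
Chebyshev's inequality completes the proof.
\end{proof}

\section{Proofs of the upper bounds}

For $U\in\mathcal U(S)$, $r\supseteq S$ and $f,\tf\in\F^+$, the Cauchy--Schwarz inequality gives
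\begin{equation}\label{cs}
|\theta(f)-\theta(\tf)|\le\Big\{2\int U^2(f_r+\tf_r)\Big\}^{1/2}H(f_r,\tf_r)\le C(B,\Lambda)\,H(f_r,\tf_r).
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:hd}, and of the upper bound in Theorem~\ref{thm:het}]
By Lemma~\ref{lem:fit} and (\ref{cs}), with the stated probability we have $h(\hat f,f_0)\le C\e_n$ and
\[
|\hat\theta-\theta_0|\le C\e_n+CH(\hat f_r,f_{0,r})\qquad\text{for every }r\supseteq S.
\]
Under (A3), some pattern $r\supseteq S$ has probability at least $2^{-p}\kappa$. Under (A5), and in Theorem~\ref{thm:hd}, the pattern is supplied by the assumption. Apply Theorem~\ref{thm:extra}, or Lemma~\ref{lem:het} for $\F^+$, with $f=f_0$, $\tf=\hat f$ and $\e=C\e_n$. For fixed $p$, the powers of $\log n$ are absorbed because $\log\log n=o\{\psi(n)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Work on the event on which $\max_i|Y_i|\le D_n$, (\ref{dev1}) holds for $\F_{G_n}$, and the first two bounds of Lemma~\ref{lem:fit} hold. This event does not involve $U$ and has probability at least $1-C/n$. Since $n\e_n^2=(\log n)^{p+1}$, we have $f_0\in\mathcal C_n$ for $n\ge n_0$. This proves coverage.

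If $f\in\mathcal C_n$, then $\ell_n(f_0)-\ell_n(f^\circ)\le2(\log n)^{p+2}$. By (\ref{dev1}) and $H(f,f^\circ)\le C/n$, we get $h^2(f,f_0)\le C(\log n)^{p+2}/n$. Theorem~\ref{thm:extra} and (\ref{cs}) now bound $|\theta(f)-\theta_0|$ uniformly over $\mathcal C_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The laws of $m$ observed units under $f$ and $\tf$ are within $m^{1/2}h(f,\tf)$ in total variation. Suppose that this quantity is below $1/2$. If an estimator is within $t$ of its target with probability at least $3/4$ under both laws, the two events of success must intersect, so $|\theta(f)-\theta(\tf)|\le2t$. Thus $|\theta(f)-\theta(\tf)|\le2\mathcal R_m(\pi,U)$ for every such pair in $\F$. By Lemma~\ref{lem:fit}, $(\hat f,f_0)$ is such a pair when $c$ is small, and $|\hat\theta-\theta(\hat f)|\le C\e_n$.
\end{proof}

\section{Proofs of the lower bounds}

Let $\phi$ denote the standard normal density in the relevant dimension, and let $N\sim N(0,1)$. Take $b\in(0,1/8]$ small in terms of $(B,\Lambda)$, and let $k$ be even. We will use
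\begin{equation}\label{window}
\sup_y\omega(y)\,y^{2k}\le(Ck^{1/a})^{2k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and of the lower bound in Theorem~\ref{thm:het}]
For $\nu\in\{1,2\}$ define
\[
f_\pm(y)=Z^{-1}\phi(y)\big\{\cosh^k(by_1^\nu/k)\cosh(by_2)\pm\sinh^k(by_1^\nu/k)\sinh(by_2)\big\}.
\]
The expression in braces equals
\[
2^{-k-1}\sum_{j=0}^k\sum_{\sigma=\pm1}\binom kj\{1\pm(-1)^j\sigma\}\exp\{b(1-2j/k)y_1^\nu+\sigma by_2\}.
\]
Its coefficients are nonnegative, and exactly $k+1$ are nonzero. So $f_\pm\in\F_{k+1}$ with $\Sigma=I$ when $\nu=1$, and $f_\pm\in\F^+_{k+1}$ when $\nu=2$.

The second term in braces is odd in $y_2$. Hence the normalizing constant $Z\in[1,C]$ is the same for both signs, and the two densities agree once $y_2$ is integrated out. Using $\cosh x\ge1$ and $|\sinh x|\le|x|e^{|x|}$,
\[
h^2(f_+,f_-)\le\int\omega\,\frac{(f_+-f_-)^2}{f_++f_-}
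\le C\int\omega(y)\,(b|y|^\nu/k)^{2k}e^{2b|y|^\nu}\phi(y)\,dy .
\]
Since $k$ is even and $|\sinh x|\ge|x|$,
\[
\theta(f_+)-\theta(f_-)=2Z^{-1}E\sinh^k(bN^\nu/k)\,E\{N\sinh(bN)\}\ge c\,(b/k)^kEN^{\nu k}.
\]

For $\nu=1$, these bounds and (\ref{window}) give
\begin{equation}\label{pair}
h(f_+,f_-)\le(C_0k^{1/a-1})^k,\qquad\theta(f_+)-\theta(f_-)\ge c^kk^{-k/2}.
\end{equation}
Let $k$ be the smallest positive even integer for which the first bound is at most $n^{-1/2}/\log n$. By minimality, $k^{-k(1-1/a)}\ge C^{-k}n^{-1/2}/\log n$. Hence $k=O\{\psi(n)\}$, and the difference of the means is at least $n^{-\rho(a)}e^{-O\{\psi(n)\}}$. Choose the constant in $\delta_n$ so that this difference, divided by $\delta_n$, tends to infinity.

The two laws of the sample are within $1/\log n$ in total variation. For large $n$, the two error probabilities of any estimator therefore sum to at least $1-1/\log n$. This proves part (a).

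For $\nu=2$ and $a=\infty$, the same bounds give $h(f_+,f_-)\le(C/k)^k$ and, because $EN^{2k}\ge(2k/e)^k$, $\theta(f_+)-\theta(f_-)\ge c^k$. Choosing $k=O\{\psi(n)\}$ as above proves the lower bound in Theorem~\ref{thm:het}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\Sigma=I$ and identify a density with its mixing distribution. The probability measures on $\{|\mu|\le B\}$ form a complete metric space under total variation. Put
\[
\mathcal E_m=\big\{Q:\pr_Q\{|T_n-\theta(Q)|>\delta_n\}\le1/3\text{ for all }n\ge m\big\}.
\]
Both $\theta(Q)$ and the law of the sample, in total variation, are continuous in $Q$. By Fatou's lemma, $\mathcal E_m$ is closed.

Suppose that $\mathcal E_m$ contains a ball around some $Q$. Let $Q_{n,\pm}$ be the mixing distributions from part (a). For a fixed small $t>0$, both measures $(1-t)Q+tQ_{n,\pm}$ lie in $\mathcal E_m$ for every $n$. By joint convexity of $h^2$, their sample laws are within $1/\log n$ in total variation. Their means differ by more than $2\delta_n$ for large $n$. The two error probabilities then sum to at least $1-1/\log n>2/3$, a contradiction.

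Thus each $\mathcal E_m$ is closed and nowhere dense, and Baire's theorem gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We move a small part of the normal variance into the mixing distribution and discretize it by Gauss quadrature. Quadrature is used in a similar way by Wu and Yang (2020).

Let $q$ be the Gauss--Hermite probability measure with $2k$ nodes. It integrates polynomials of degree below $4k$ exactly as $N(0,1)$ does, and its nodes satisfy $x^2\le8k$ (Szeg\H o, 1975). Put $\tau=b^2/k$ and
\[
(\mathcal TP)(y)=EP\{\tau^{1/2}y+(1-\tau)^{1/2}N\}.
\]
The orthonormal Hermite polynomials $\mathsf H_j$ satisfy $\mathcal T\mathsf H_j=\tau^{j/2}\mathsf H_j$. They also satisfy Cram\'er's inequality $|\mathsf H_j(x)|\le2e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). By Mehler's formula, the ratio of the $N(\tau^{1/2}x,1-\tau)$ density to $\phi(y)$ is
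\[
\mathcal K(x,y)=\sum_j\tau^{j/2}\mathsf H_j(x)\mathsf H_j(y).
\]

For a polynomial $P$ of degree at most $k$, put $g_P(y)=\int P(x)\mathcal K(x,y)\,dq(x)$. The Hermite coefficients of $g_P$ and $\mathcal TP$ agree below degree $3k$, and those of $\mathcal TP$ vanish from that degree on. Therefore
\begin{equation}\label{quad}
\|g_P-\mathcal TP\|_{L^2(\phi)}\le2e^{2k}\Big(\sum_{j\ge3k}\tau^j\Big)^{1/2}\max_{\rm nodes}|P|\le(C/k)^{3k/2}\max_{\rm nodes}|P| .
\end{equation}

Define the real polynomial $P_*(x)=(k\tau^{1/2})^{-k}E\{x+\mathrm i(1-\tau)^{1/2}N\}^k$. For independent standard normals, $E(N'+\mathrm iN)^j=0$ when $j\ge1$, so $\mathcal TP_*(y)=(y/k)^k$. Minkowski's inequality gives $|P_*|\le(4/b)^k$ at the nodes. Hence, with $t=c^k$ for a small $c$,
\[
\{1+tP_*(x_1)x_2\}\,dq(x_1)\,dq(x_2)
\]
is a probability measure. Let $(x_1,x_2)$ have this law, and let $f_n$ be the mixture with means $\tau^{1/2}(x_1,x_2,0,\ldots,0)$ and covariance $\mathrm{diag}(1-\tau,1-\tau,1,\ldots,1)$. The means have norm at most $4b$, so $f_n\in\F_{4k^2}$.

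Applying (\ref{quad}) to the polynomials $1$, $x$ and $P_*$ gives
\[
f_n(y)/\phi(y)=1+t\tau^{1/2}(y_1/k)^ky_2+\zeta(y),\qquad\|\zeta\|_{L^2(\phi)}\le(C/k)^{3k/2}.
\]
The observed-data likelihood ratio is the conditional expectation of this expression given $O$, under $N(0,I)$. Its middle term vanishes when $y_2$ is missing. Bounding the Hellinger distance by the $L^2$ distance of this ratio from one, and using (\ref{window}), we obtain for large $k$
\[
h(f_n,\phi)\le(Ck^{1/a-1})^k,\qquad
\theta(f_n)\ge t\tau^{1/2}k^{-k}(k-1)!!-\|\zeta\|_{L^2(\phi)}\ge c^kk^{-k/2}.
\]
These are the bounds (\ref{pair}) for the pair $(f_n,\phi)$. Choosing $k$ as in part (a) completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
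\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
\item Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. \emph{Proc. COLT}.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
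\item D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221, 644--654.
\item Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. \emph{Proc. FOCS}.
\item Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. \emph{Proc. COLT}.
\item Di Zio, M., Guarnera, U. and Luzi, O. (2007). Imputation through finite Gaussian mixture models. \emph{Comput. Statist. Data Anal.} 51, 5305--5316.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
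\item Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167, 969--993.
\item F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, 156--163. Springer.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
\item Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
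\item Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. \emph{Biometrika} 98, 119--132.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 885--899.
\item Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. \emph{Adv. Neural Inf. Process. Syst.} 12.
\item Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.} 14, 351--366.
\item Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\item Rubin, D. B. (1996). Multiple imputation after 18+ years. \emph{J. Amer. Statist. Assoc.} 91, 473--489.
\item Sang, H. and Kim, J. K. (2018). Semiparametric fractional imputation using Gaussian mixture models for handling multivariate missing data. arXiv:1809.05976.
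\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\item Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
\end{list}

\end{document}
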